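# Rate-Constrained Distributed Regression in Sharp-Edged Noise: A Tradeoff Between Bit Rate and Sensor Cooperation

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a $\beta$-Hölder function on $[0,1]^d$ by $n$ uniformly placed sensors, linked in a path whose order is independent of their locations. The additive noise has known bounded support, and its density behaves like the power $\alpha-1$ of the distance to the endpoints, with $1\le\alpha<2$. Uniform noise has $\alpha=1$. Dithered quantization with a fixed step, which is minimax optimal in Gaussian noise, is then suboptimal by a power of $n$. Suppose that the sensors send on average $R$ bits each to the fusion center and $C$ bits each to their neighbors, where $C\le n^b$ for a fixed $b<d/(\alpha\beta+d)$. We prove that the centralized minimax rate is attainable if and only if $R(1+C)^{\alpha\beta/d}$ is at least of order $\log n$. The converse allows variable-length messages and any number of rounds among the sensors. When $C\ge1$ and the budgets fall short by at most a small power of $n$, we determine the minimax risk up to a polylogarithm of the shortfall.**

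***Index Terms*—Distributed estimation, information complexity, minimax lower bounds, nonregular noise, nonparametric regression, sensor networks.**

## I. Introduction

Suppose that a network of inexpensive sensors is used to map a temperature field, and that the error of each device stays within a fixed tolerance. A fusion center (FC) that sees all the readings can do better than average them. The extreme readings in a neighborhood confine the field from both sides, and for uniform errors the mean-square error (MSE) decays polynomially faster than it can in Gaussian noise.

This advantage is hard to keep when the readings must be compressed. It comes from the few sensors whose errors are nearly extreme, and a sensor that does not know the field cannot tell whether it is one of them. Either many sensors must report at high precision, or knowledge of the field must be spread through the network.

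Fernandes, Raginsky, and Coleman [1] formulated distributed regression with separate costs for communication to the FC and among the sensors. Their scheme applies dithered quantization and then entropy-codes the indices by passing messages along a path. It works for a wide class of noise laws, and in Gaussian noise it is minimax optimal with a bounded number of bits per sensor. We ask what minimax optimality costs for other noise laws in that class. For noise with sharp edges, in the model of Section II, the answer has three parts:

- **quantizing first is lossy**: at any fixed step, no decoder recovers the centralized exponent from the quantizer indices of [1];
- **cooperation is necessary**: at a constant bit rate, the best noncooperative scheme loses a factor of order $\log n$ in sample size;
- **the exchange rate is a power law**: for $C\le n^b$ with fixed $b<d/(\alpha\beta+d)$, the centralized rate is attainable exactly when $R(1+C)^{\alpha\beta/d}\gtrsim\log n$.

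For example, for a Lipschitz field in the plane with uniform noise and a constant bit rate, order $\log^2 n$ bits per link are necessary and sufficient.

Section II defines the model, and Section III states the results. Sections IV and V give the encoder and the estimator. Section VI gives the converse, which is the main contribution, and Section VII lists what remains open. Appendix A collects background facts, and Appendix B contains the proofs.

### A. Related Work

Centralized regression with nonregular errors was studied by Hall and Van Keilegom [2], Müller and Wefelmeyer [3], and Jirak, Meister, and Reiß [4]. The centralized rate comes from that literature, and our Lemma 4.1 is a two-sided analogue of [4, Th. 3.1].

Wang and Ishwar [5] estimate fields from one-bit sensors in bounded noise by averaging, which does not exploit the edges. Minimax rates under communication constraints are known, in some cases up to logarithms, for Gaussian and other regular regression models [6]–[8]. Those works have no separate budget for links between neighbors.

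The closest nonregular result that we know is due to Duchi *et al.* [9]. They show that a uniform location parameter can be estimated at the centralized rate from very few bits if the FC rebroadcasts messages for free. Here the spreading of knowledge is charged, and we determine how much of it is needed. The value of interaction in one-bit mean estimation is studied in [10], and that of messages between quantizers in [11].

Our encoder uses sensor censoring [12] and a cutting-plane protocol of the kind in [13]. The converse uses the cut-and-paste argument for set disjointness [14] and the direct-sum conditioning of [15]. Cut-and-paste was applied to estimation in [16] under a bounded likelihood ratio, which fails when the support moves. Charging communication at many distances along a sequence also appears in streaming lower bounds [17].

## II. Problem Formulation

### A. Sensor Data Model

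Sensor $i\in\{1,\dots,n\}$ observes its own location $X_i$ and the measurement $Y_i=f(X_i)+Z_i$. The assumptions are as follows.

1) The $X_i$ are independent and uniform on $[0,1]^d$. The FC knows all of them.

2) The function $f$ lies in the Hölder ball $\mathcal F$ of order $\beta>0$. That is, its partial derivatives of order at most $k=\lceil\beta\rceil-1$ are bounded by 1, and those of order $k$ are $(\beta-k)$-Hölder with constant 1.

3) The $Z_i$ are independent of each other and of the locations. They have mean zero and density
$$p(z)=(1-z^2)^{\alpha-1}\,\bar p(z)\,1\{|z|<1\},\qquad 1\le\alpha<2,$$
where $\bar p$ is positive and continuously differentiable on $[-1,1]$.

4) The sensors and the FC share a random seed $U$, independent of the data.

The uniform law has $\alpha=1$, and the semicircle law has $\alpha=3/2$. For $\alpha>1$ the density is continuous, as assumed in [1]. We write
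$$\rho(z)=1-|z|,\qquad \gamma=\frac{\alpha\beta}{d},\qquad s=\frac{2\beta}{\alpha\beta+d}.$$
The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $d,\beta,p$ and on exponents declared fixed. Logarithms are natural.

### B. Communication Setup

As in [1], sensor $i$ can talk only to sensors $i\pm1$, and the path order is unrelated to position. Each sensor runs a program with input $(X_i,Y_i,U)$. At each step, the program sends a bit to a neighbor, waits for a bit from a named neighbor, or halts with a possibly empty output string. All programs must halt on every input. The FC receives the concatenation of the output strings in path order and sends nothing back.

Messages between sensors are counted in bits, whereas [1] counts analog scalars. Some limit on precision is needed for a converse, and [1, Remark 4.1] gives the bit count for that scheme.

### C. Performance Measures

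An $(R,C)$ *scheme* consists of such programs and an estimator $\hat f$ at the FC. For every $f\in\mathcal F$, the expected length of the FC's string must be at most $nR$, and the expected total number of bits sent over the links must be at most $nC$. Define
$$\mathrm{MSE}^*_n(R,C)=\inf_{(R,C)\text{ schemes}}\ \sup_{f\in\mathcal F}\ \mathbb E\int(\hat f-f)^2 .$$
Without communication constraints, the minimax risk is of order $n^{-s}$.

## III. Outline of the Approach and Summary of Results

We first record that the quantizer of [1] misses the exponent $s$.

*Proposition 3.1:* Fix the step of the dithered uniform quantizer in [1]. Every estimator based on the locations, dithers, and quantizer indices has worst-case MSE $\gtrsim(n\log n)^{-2\beta/(2\beta+d)}$.

Our scheme decides which measurements to keep before quantizing them. A $G$-bit description locates $f$ to within $\eta\asymp G^{-\beta/d}$. A sensor that holds this description reports only if its measurement is within $O(\eta)$ of an edge. This happens with probability of order $G^{-\gamma}$ and costs $O(\log n)$ bits. If a fraction $\lambda$ of the sensors take part, then $C\asymp\lambda G$ and $R\asymp\lambda G^{-\gamma}\log n$. Eliminating $G$ leads to
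$$\lambda=\min\Big\{1,\ \Big(\frac{R\,C^{\gamma}}{\log n}\Big)^{1/(1+\gamma)}\Big\}.\tag{1}$$
The main theorem shows that no scheme does substantially better.

*Theorem 3.1:* Fix $0<b<1/(1+\gamma)$. There is $c>0$ such that the following hold for all large $n$.

1) If $1\le C\le n^b$ and the quantity (1) satisfies $\lambda\ge n^{-c}$, then
$$\big(n\lambda\log^3(2/\lambda)\big)^{-s}\lesssim \mathrm{MSE}^*_n(R,C)\lesssim(n\lambda)^{-s}.$$

2) If $R\ge1$, then
$$\mathrm{MSE}^*_n(R,0)\asymp\big(n\min\{1,R/\log n\}\big)^{-s}.$$

The gap in part 1 depends only on $\lambda$, so the threshold is exact up to constants.

*Corollary 3.1:* Let $R_n>0$ and $0\le C_n\le n^b$, with $b$ as above. Then $\mathrm{MSE}^*_n(R_n,C_n)=O(n^{-s})$ if and only if
$$\liminf_{n\to\infty}\frac{R_n(1+C_n)^{\gamma}}{\log n}>0 .$$

*Proofs:* See Appendix B. ∎

The limit $n^{1/(1+\gamma)}$ is the order of the number of bits needed to describe $f$ to the centralized accuracy. Thus the corollary covers every budget polynomially below the cost of handing each sensor the answer.

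For bounded measurements and a fixed step, the scheme of [1] uses $R=O(1)$ and $C=O(\log^2n)$. By the corollary, some scheme with budgets of these orders attains the centralized rate exactly when $\alpha\beta\ge d/2$.

## IV. Encoding and Decoding

Choose $c_1$ so that every $f\in\mathcal F$ is within $c_1h^\beta$ of its Taylor polynomial on any cube of side $h$. Throughout, "polynomial" means one of degree less than $\beta$.

The encoder has two parameters: the number $N\le n$ of participating sensors, and a side length $h$ with $1/h$ an integer and $\eta=c_1h^\beta\le1$. Partition the domain into $G=h^{-d}$ cubes. On each cube, write polynomials in coordinates rescaled to $[0,1]^d$.

1) *Pilot fit.* The first $n_0=\lceil N/\log^2n\rceil$ sensors maintain a polytope of polynomials for each cube. Initially it contains those with all coefficients in $[-2,2]$. Let $P$ denote its centroid.

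   In one *sweep*, a message travels from sensor 1 to sensor $n_0$ and back. For each cube, the first sensor in it with $|Y_i-P(X_i)|>1+3\eta$, if there is one, appends the sign of this residual and an $O(\log n)$-bit rounding $x$ of $X_i$. Only the polynomials $P'$ for which $P'(x)-P(x)$ is zero or has that sign are kept. After a sufficiently large constant times $\log n$ sweeps, the centroids define a piecewise polynomial $\tilde f$.

2) *Distribution.* The class $\mathcal F$ has a sup-norm $\eta$-net whose cardinality has logarithm $O(\eta^{-d/\beta})=O(G)$ [18]. Sensor 1 selects the net element $f_0$ nearest to $\tilde f$. Its index is passed along the first $N$ sensors.

3) *Reporting.* Each sensor $i\le N$ with $|Y_i-f_0(X_i)|\ge1-24\eta$ outputs $i$ and a rounding of $Y_i$ to within $1/n$.

Reports have a fixed length of $O(\log n)$ bits, so the FC can parse them. Given $N$ and $h$, the sensors use nothing about the noise except its support.

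### A. Analysis of Performance

Since norms on polynomials are equivalent, there is an integer $k_0=k_0(d,\beta)$ with the following property. If a cube $Q$ is cut into $k_0^d$ equal subcubes, then every nonzero polynomial $P$ has constant sign and satisfies $|P|\ge\frac12\sup_Q|P|$ on one of them.

Call a set of sensors *$t$-tight on $Q$* if each subcube contains one of them with $Z_i\ge1-t$ and one with $Z_i\le-1+t$.

*Lemma 4.1:* Let $Q$ have side $h$, and let $0<t\le1$. A fixed set of $N$ sensors fails to be $t$-tight on $Q$ with probability $\lesssim\exp(-c_2Nh^dt^\alpha)$, where $c_2>0$ is a constant. If a set is $t$-tight on $Q$, and a polynomial $P$ satisfies $|Y_i-P(X_i)|\le1+t'$ for all its sensors in $Q$, then
$$\sup_Q|P-f|\le2(t+t')+3c_1h^\beta .$$

*Theorem 4.1:* Suppose that $N\ge n^aG^{1+\gamma}$ for a fixed $a>0$. The encoder sends $O(NG)$ bits over the links and $O(NG^{-\gamma}\log n)$ expected bits to the FC. With probability $1-O(n^{-3})$, every sensor $i\le N$ with $\rho(Z_i)\le\eta$ reports.

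*Proofs:* See Appendix B. ∎

## V. Estimation of the Regression Function

The FC partitions the domain into cubes of side $h_*\asymp N^{-1/(\alpha\beta+d)}$. On each cube it fits a polynomial that minimizes the largest absolute residual of the reports there, taking zero if there are none. It then clips the result to $[-1,1]$.

*Theorem 5.1:* Under the hypothesis of Theorem 4.1, this estimator has MSE $\lesssim N^{-s}$ uniformly over $\mathcal F$. The same holds if $N\ge n^a$ and all of the first $N$ sensors report.

*Proof:* See Appendix B. ∎

## VI. Minimax Optimality

### A. A Two-Scale Family

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that is supported in $(0,1)^d$ and equals 1 on $[1/4,3/4]^d$. Let $h\le1/2$ and $h_*\le h/4$ be powers of two.

Select half of the dyadic cubes of side $h$ and call them *coarse cells*. From now on, $G=h^{-d}/2$ is their number. Let $\Psi_j$ be the copy of $\psi$ on coarse cell $j$. Cut the concentric cube of side $h/2$ in each coarse cell into *fine cells* of side $h_*$. There are $K\asymp h_*^{-d}$ fine cells in all. Fine cell $k$ lies in coarse cell $j(k)$ and carries a copy $\psi_k$ of $\psi$.

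For a small constant $c_0$, put
$$\eta=c_0h^\beta,\qquad\delta=c_0h_*^\beta,\qquad m=\eta/\delta .$$
Then $\eta^{-\alpha}\asymp G^\gamma$ and $\delta^{-\alpha}\asymp K^\gamma$. Draw
$$f=\sum_j\xi_j\Psi_j+\delta\sum_k\omega_k\psi_k\in\mathcal F$$
with independent coefficients. Each $\omega_k$ is uniform on $\{0,1\}$. With probability $1/3$ each, $\xi_j$ equals $-2\eta$, equals $2\eta$, or is uniform on $[-\eta,\eta]$. The FC must learn the fine coefficients, while the coarse ones hide the edges from the sensors.

Let $\mathrm{TV}_k$ be the total variation distance between the laws of the FC's string under $\omega_k=0$ and $\omega_k=1$, given $U$, the locations, and all other coefficients. Put
$$\chi_j=1\{|\xi_j|\le\eta\},\qquad \Sigma=\sum_k\mathbb E\big[\chi_{j(k)}\mathrm{TV}_k^2\big].$$
Assouad's argument [19] bounds the Bayes risk below by $\frac14\delta^2\sum_k\|\psi_k\|_2^2\,\mathbb E[\chi_{j(k)}(1-\mathrm{TV}_k)]$. Since $\mathbb E\chi_j=1/3$, the Cauchy–Schwarz inequality gives
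$$\Sigma\le K/36\quad\Longrightarrow\quad\sup_{f\in\mathcal F}\mathbb E\int(\hat f-f)^2\gtrsim\delta^2 .\tag{2}$$

### B. The Information Bound

*Theorem 6.1:* Let $\kappa=(2-\alpha)/16$, and let $m$ exceed a sufficiently large constant. Every $(R,C)$ scheme satisfies $\Sigma\lesssim n\delta^\alpha$. In addition:

1) If $C\ge1$, $G\eta^{-\alpha}\le n$, and $L\ge0$ is an integer with $2^L\le G$, then
$$\Sigma\lesssim n\delta^\alpha(L+1)^3\Big[\frac{RG^\gamma}{\log m}+\frac CG+2^{-L}+2^Lm^{-\kappa}\Big].\tag{3}$$

2) If $C=0$ and $h=1/2$, then $\Sigma\lesssim n\delta^\alpha(R+1)/\log m$.

*Proof:* See Appendix B. ∎

The proof shows that the FC learns about $\omega$ essentially only when the messages point to a measurement very close to an edge. If the sensors near that measurement on the path do not know $\xi_j$, they must describe many candidates at order $\log m$ bits each. If they find the right candidate by communicating, they are detecting a coincidence between a measurement and $\xi_j$, which is costly for the same reason as set disjointness. These two alternatives give the first two terms of (3).

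## VII. Summary and Future Directions

In sharp-edged noise, cooperation is needed for minimax optimality at a bounded bit rate. Table I lists some consequences of Proposition 3.1 and Theorem 3.1.

**TABLE I.** Worst-case MSE for $1\le\alpha<2$ and fixed $0<b<1/(1+\gamma)$

| Scheme or budgets | Order of the MSE |
|---|---|
| Quantizer of [1], fixed step, any decoder | at least $(n\log n)^{-2\beta/(2\beta+d)}$ |
| $R=1$, $C=0$ | $(n/\log n)^{-s}$ |
| $R=1$, $C=1$ | $(n/\log^{1/(1+\gamma)}n)^{-s}$, up to a power of $\log\log n$ |
| $R=1$, $C=\log^{1/\gamma}n$ | $n^{-s}$ |
| $R=n^{-b\gamma}\log n$, $C=n^b$ | $n^{-s}$ |

We have not removed the factor $\log^3(2/\lambda)$ below the threshold. We have also not determined the risk for $\lambda<n^{-c}$ or for the borderline exponent $\alpha=2$. The encoder's search over a net is not computationally efficient. Finally, the converse uses the independence of path order and location, so geographic routing may behave differently.

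## Appendix A: Background Facts

*Divergences.* Write $\mathrm{He}^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. Then $\mathrm{He}$ is a metric, $\mathrm{TV}^2\le\mathrm{He}^2\le\mathrm{KL}$, and $\mathrm{He}^2$ is subadditive over products. Also, $\int dP\wedge dQ\ge\frac12(\int\sqrt{dP\,dQ})^2$ [19]. Directly from the definition, for any event $E$ and $0<\epsilon\le1$,
$$P(E)\le2Q(E)+2\mathrm{He}^2(P,Q),\qquad P\Big(\frac{dP}{dQ}>1+\epsilon\Big)\lesssim\frac{\mathrm{He}^2(P,Q)}{\epsilon^2}.\tag{A1}$$
For $0\le F\le1$ and $\theta>0$, the variational formula for relative entropy and the bound $e^{\theta F}\le1+e^\theta F$ give
$$\theta\,\mathbb E_PF\le\mathrm{KL}(P\|Q)+e^\theta\,\mathbb E_QF.\tag{A2}$$
A random binary string has entropy $\lesssim1+\mathbb E[\text{length}]$.

*The noise.* On $(-1,1)$ we have $p\asymp\rho^{\alpha-1}$ and $|(\log p)'|\lesssim1/\rho$. Writing $p_t=p(\cdot-t)$, it follows that
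$$|p_t(z)/p(z)-1|\lesssim|t|/\rho(z)\quad\text{when }\rho(z)\ge2|t|.\tag{A3}$$
Consequently, $\int_{p_t>0}(p-p_t)^2/p_t\lesssim|t|^\alpha$ for small $|t|$. Indeed, at distance $u$ from an edge of $p_t$, the integrand is $\lesssim t^2u^{\alpha-3}$ if $u\ge2|t|$, and $\lesssim|t|^{2\alpha-2}u^{1-\alpha}$ otherwise. Since also $\int_{p_t=0}p\lesssim|t|^\alpha$, we obtain
$$\mathrm{He}^2(p,p_t)\lesssim|t|^\alpha,\qquad\int_{p_t>0}p^2/p_t\le1+O(|t|^\alpha).\tag{A4}$$

*The rectangle property.* Fix $U$, and prescribe a string for each direction of each link. These are the actual transcripts if and only if every sensor, reading from its prescribed incoming strings, halts having sent exactly its prescribed outgoing strings. For the "if" direction, induction shows that the actual run follows the prescription, and every sensor halts in that run.

For an interval $J$ of sensors, let $\Pi_J$ be the transcripts on its boundary links and $T_J$ its concatenated output. Put $M_J=(\Pi_J,T_J)$. The criterion above has two consequences.

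- The event that $M_J$ takes a given value is the intersection of a condition on the data inside $J$ and a condition on the data outside $J$. The latter involves only the value of $\Pi_J$.
- For a partition of the path into intervals, the event that all the $M_J$ take given values is a product set over the intervals.

## Appendix B: Proofs

### A. Proof of Lemma 4.1

A sensor lies in a given subcube and has noise within $t$ of a given edge with probability $\gtrsim h^dt^\alpha$. A union bound proves the first claim.

Let $P_f$ be the Taylor polynomial of $f$, and put $\Delta=\sup_Q|P-P_f|$. Suppose that $P-P_f\ge\Delta/2$ on some subcube; the other sign is symmetric. That subcube contains a sensor with $Z_i\le-1+t$. For this sensor,
$$P(X_i)-f(X_i)\le1+t'+Z_i\le t+t'.$$
Hence $\Delta\le2(t+t'+c_1h^\beta)$, and the second claim follows. ∎

### B. Proof of Theorem 4.1

Suppose that a sensor causes a cut with $Y_i-P(X_i)>1+3\eta$. Then $P_f(X_i)-P(X_i)>2\eta$, and sufficiently fine $O(\log n)$-bit rounding gives $P_f(x)-P(x)>\eta$. The other sign is symmetric. So a ball of radius $\asymp\eta$ around $P_f$ in coefficient space survives every cut.

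By Grünbaum's theorem [20], a half-space whose boundary passes through the centroid of a convex body contains at most a fraction $1-1/e$ of its volume. Each cube is therefore cut $O(\log n)$ times. With enough sweeps, its final centroid fits all the pilot sensors in it to within $1+3\eta$.

The sweeps cost $O(n_0G\log^2n)=O(NG)$ bits. Distributing $f_0$ costs the same order.

Since $n_0h^d\eta^\alpha\gtrsim n^a/\log^2n$, the pilot sensors are $\eta$-tight on all cubes with probability $1-O(n^{-3})$. On this event, Lemma 4.1 gives $\|\tilde f-f\|_\infty\le11\eta$, and hence $\|f_0-f\|_\infty\le23\eta$. A sensor $i\le N$ then reports if $\rho(Z_i)\le\eta$, and only if $\rho(Z_i)\le47\eta$. The expected number of reports is $\lesssim N(\eta^\alpha+n^{-3})\lesssim NG^{-\gamma}$. ∎

### C. Proof of Theorem 5.1

Put $\delta=h_*^\beta$, so that $Nh_*^d\delta^\alpha\asymp1$ and $\delta\gtrsim1/n$. If all $N$ sensors report, put $\eta=1$.

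Comparison with $P_f$ shows that the fitted polynomial on a cube has residuals at most $1+O(\delta)$. Let $\delta\le t\le\eta$. On the event in Theorem 4.1, Lemma 4.1 bounds the error on the cube by $O(t)$, unless the first $N$ sensors fail to be $t$-tight there. That failure has probability $\lesssim\exp(-c_3(t/\delta)^\alpha)$ for a constant $c_3>0$.

The error never exceeds 2. Integrating over $t$ gives
$$\mathrm{MSE}\lesssim\delta^2+\exp(-c_3(\eta/\delta)^\alpha)+n^{-3}.$$
The ratio $\eta/\delta$ is at least a fixed power of $n$, so the right side is $\lesssim\delta^2\asymp N^{-s}$. ∎

### D. Proof of Theorem 6.1

The bound $\Sigma\lesssim n\delta^\alpha$ follows from (A4), subadditivity, and data processing.

For part 1, let $\ell$ be the largest power of two not exceeding $G\eta^{-\alpha}$. For part 2, let $\ell=1$ and $L=0$. Fix an offset modulo $\ell$. For each level $t=0,\dots,L$, cut the path into nested *blocks* of length $\ell_t=2^{-t}\ell$ aligned with this offset. The end blocks may be shorter. Put
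$$q_t=\frac{\ell_t\eta^\alpha}{G}\le2^{-t},\qquad\tau=\delta m^{1/8},\qquad\zeta(z)=\min\Big\{1,\frac{\delta}{\rho(z)}\Big\}1\{\rho(z)\le\tau\}.$$
Then $8\delta\le\tau\le\eta$ and $\mathbb E\zeta(Z_i)^2\asymp\delta^\alpha$.

Call a sensor *active in $j$* if it lies in a fine cell inside coarse cell $j$. Set $\zeta_{ij}=\zeta(Z_i)$ for such sensors, and $\zeta_{ij}=0$ otherwise. Let $N_{Jj}$ count the sensors $i\in J$ with $\zeta_{ij}>0$. Let $\boldsymbol X$ collect all locations, and let $\boldsymbol M$ collect the $M_J$ of the level-0 blocks. For these blocks define
$$\sigma_{Jj}=\Pr(N_{Jj}>0\mid\boldsymbol M,\boldsymbol X,f,U).$$

**Step 1: Reduction to measurements near an edge.** We show that
$$\Sigma\lesssim n\delta^\alpha m^{-\kappa}+\sum_{J\text{ of level }0}\ \sum_j\sum_{i\in J}\mathbb E\big[\chi_j\zeta_{ij}^2\,1\{N_{Jj}=1\}\,\sigma_{Jj}\big].\tag{B1}$$

Fix $k$, and condition on $U$, $\boldsymbol X$, and all coefficients except $\omega_k$. The measurement of a sensor in fine cell $k$ has density $p^{(0)}$ or $p^{(1)}$, according to $\omega_k$. These differ by a shift of at most $\delta$. Let $E$ be the set of points within $\tau/2$ of an endpoint of the support of $p^{(0)}$.

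Under $\omega_k=\iota$, *flag* each such sensor independently with probability
$$\big(1-p^{(1-\iota)}(Y_i)/p^{(\iota)}(Y_i)\big)_+1_E(Y_i).$$
By (A3), this probability is $\lesssim\zeta(Z_i)$.

The two subprobability densities of an unflagged measurement agree on $E$, and they equal $p^{(0)}$ and $p^{(1)}$ elsewhere. By (A3), their squared Hellinger distance is $\lesssim\delta^2\tau^{\alpha-2}\le\delta^\alpha m^{-\kappa}$. Their masses are at least $1/2$, so normalizing them changes this bound only by a constant factor. Therefore the two data laws *conditioned on no flags* have $\mathrm{TV}^2\lesssim n_k\delta^\alpha m^{-\kappa}$, where $n_k$ counts the sensors in the cell.

It remains to bound, for each $\iota$, the effect of this conditioning on $\boldsymbol M$. Let $u_J$ be the posterior probability of a flag in $J$ given $\boldsymbol M$, and let $\bar u_J=\mathbb Eu_J$. The blocks are independent, and by the rectangle property they remain independent given $\boldsymbol M$. Hence $\mathbb E[u_Ju_{J'}]=\bar u_J\bar u_{J'}$ for $J\ne J'$. The likelihood ratio of $\boldsymbol M$ induced by the conditioning is
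$$\prod_J\frac{1-u_J}{1-\bar u_J}\ \ge\ e^{-\sum_J(u_J-\bar u_J)}\prod_J(1-u_J^2)\ \ge\ 1-\Big|\sum_J(u_J-\bar u_J)\Big|-\sum_Ju_J^2 .$$
With $S=\sum_J\mathbb Eu_J^2$, the resulting total variation distance is at most $\min\{1,\sqrt S+S\}\le2\sqrt S$.

Let $b_{Jk}=\min\{1,\sum_i\zeta(Z_i)\}$, where the sum runs over the sensors of $J$ in fine cell $k$. Then $u_J\lesssim\mathbb E[b_{Jk}\mid\boldsymbol M]$. Conditional Cauchy–Schwarz gives $\mathbb Eu_J^2\lesssim\mathbb E[b_{Jk}^2\sigma_{J,j(k)}]$. Moreover,
$$\sum_{k:\,j(k)=j}b_{Jk}^2\le1\{N_{Jj}=1\}\sum_{i\in J}\zeta_{ij}^2+N_{Jj}(N_{Jj}-1).$$
Summed over $J$ and $j$, the last term has expectation $\lesssim n\ell\tau^{2\alpha}/G\le n\delta^\alpha m^{-3/4}$. The FC's string is a function of $\boldsymbol M$, so the triangle inequality proves (B1).

We treat the terms of (B1) with $Z_i<0$, using the reference value $o=-2\eta$. Those with $Z_i>0$ are handled by reflection, using $o=2\eta$.

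**Step 2: Choosing a block around each measurement.** For a set $I$ of sensors, consider the measurements of those that lie in coarse cell $j$. Let $\Lambda_j(I)$ be their likelihood under the actual $\xi_j$, divided by their likelihood when $\xi_j$ is replaced by $o$. Call $I$ *quiet* if $\Lambda_j(I)\le1+1/(L+1)$. By (A1) and (A4), given $f$,
$$\Pr(I\text{ is not quiet})\lesssim(L+1)^2|I|\eta^\alpha/G.\tag{B2}$$

For a block $J$ of level $t\ge1$, let $J'$ be the rest of its parent block, and let $\mathcal E_{Jj}$ be the event that $J'$ is not quiet. At level 0, let $J'$ be empty and let $\mathcal E_{Jj}$ be the sure event.

Let $J_0\supset\dots\supset J_L$ be the blocks containing sensor $i$. By (B2) and independence, the cases in which $J_L\setminus\{i\}$ is not quiet contribute
$$\lesssim n\delta^\alpha(L+1)^2(\ell_L-1)\eta^\alpha/G\tag{B3}$$
to (B1). In the remaining cases, take the largest $t$ for which $\mathcal E_{J_tj}$ occurs. Then $J_t\setminus\{i\}$ is a disjoint union of at most $L+1$ quiet sets, so $\Lambda_j(J_t\setminus\{i\})\le3$.

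For a block $J$ of any level, let $W_j$ list the triples $(i,X_i,Y_i)$ of its sensors in coarse cell $j$. Define
$$\nu_{Jj}=\mathbb E\big[N_{Jj}\mid\boldsymbol X,f,U,M_J,W_{<j},\text{ all data outside }J\big].$$
If $J_0$ is the level-0 block containing $J$, these conditioning variables determine $\sigma_{J_0j}$. Therefore
$$\mathbb E\big[N_{Jj}\,\sigma_{J_0j}\,1\{\nu_{Jj}\le m^{-1/2}\}\big]\le m^{-1/2}\,\mathbb EN_{J_0j}.$$
We have $\sum_{i\in J}\zeta_{ij}^2\le N_{Jj}$, and $J_0$ contains fewer than $2^{L+1}$ blocks. So the cases with $\nu_{J_tj}\le m^{-1/2}$ contribute
$$\lesssim2^Lm^{-1/2}n\tau^\alpha\le n\delta^\alpha\,2^Lm^{-1/4}.\tag{B4}$$

Among the sensors of $J$ that are active in $j$, let $i_*$ be the one with the smallest noise. Put
$$g=\zeta(Z_{i_*})^2\,1\{Z_{i_*}<0,\ \Lambda_j(J\setminus\{i_*\})\le3\},$$
with $g=0$ if there is no such sensor. When $N_{J_0j}=1$, a contributing sensor with negative noise must be $i_*$. What remains of (B1) is therefore at most the sum, over all $j$ and all blocks of all levels, of
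$$\Gamma_{Jj}=\mathbb E\big[\chi_j\,g\,1_{\mathcal E_{Jj}}\,1\{\nu_{Jj}>m^{-1/2}\}\big].$$

**Step 3: A two-party problem.** Fix a block $J$ of level $t$. Let $W'_j$ be the analogue of $W_j$ for $J'$, and let $V_j=(\xi_j,W'_j)$. Fix $j$ and condition on
$$D_j=(U,\omega,W_{<j},V_{>j}).$$
Until Step 6, write $\xi,W,V,\Pi$ for $\xi_j,W_j,V_j,\Pi_J$. Let $X_J$ denote the locations in $J$, and put $\tilde M=(M_J,X_J)$. We need four facts.

*(a) The inputs.* The variable $\xi$ keeps its prior law. Given $\xi=a$, the list $W$ is independent of $V$; call its law $P_a$.

The coarse cells cover only half of the domain. Hence each sensor of $J\cup J'$ not listed in $D_j$ falls in cell $j$ independently, with a probability that is at most $1/G$ and does not depend on $a$. In particular, the length of $W$ satisfies $\mathbb E|W|\le q_t\eta^{-\alpha}$.

The event $\mathcal E_{Jj}$ is determined by $V$. As in (B2), its probability given $\xi=a$ is at most $r_t$, where $r_0=1$ and $r_t\lesssim(L+1)^2q_t$ for $t\ge1$.

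Applying (A4) to each entry of $W$ and averaging over the locations gives, for $|a|\le\eta$,
$$\int dP_a\wedge dP_o\gtrsim1,\qquad\int_{dP_a>0}\frac{(dP_o)^2}{dP_a}\le\mathbb E(1+O(\eta^\alpha))^{|W|}\lesssim1.\tag{B5}$$
For the first bound, Jensen's inequality shows that the Hellinger affinity is at least $(1-O(\eta^\alpha))^{\mathbb E|W|}\gtrsim1$.

*(b) Factorization.* Given $W=w$ and $V=v$, the data inside and outside $J$ are independent, with laws that depend only on $w$ and only on $v$, respectively. Indeed, the unlisted data inside $J$ involve only the coarse coefficients $\xi_{>j}$, which are fixed. The posterior of $\xi_{<j}$ depends only on $D_j$.

For every pair $(w,v)$, compatible or not, run the protocol on independent data with these two laws. Let $Q_{wv}$ be the resulting law of $\tilde M$. By the rectangle property,
$$dQ_{wv}=B_v(\Pi)\,dA_w,\tag{B6}$$
where the measure $A_w$ depends only on $w$ and the function $B_v$ only on $v$.

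*(c) Rare messages.* Let $W\sim P_a$, and compute $N_{Jj}$ with $\xi=a$. By (B6), its posterior mean given $\tilde M$ is the same function $\nu_a(\tilde M)$ for every $v$. By the rectangle property, revealing the outside data and $\xi_{<j}$ does not change this posterior. Thus $\nu_{Jj}=\nu_\xi(\tilde M)$.

Put $S_a=\{\nu_a>m^{-1/2}\}$. For every $v$, Markov's inequality gives
$$\int Q_{wv}(S_a)\,P_a(dw)\lesssim m^{1/2}(\tau/\eta)^\alpha\le m^{-3/8}.\tag{B7}$$

*(d) Domination.* Write $g=g_\xi(W)$. The index $i_*$ and the number $\bar a=\xi+1+Z_{i_*}$ are functions of $W$ alone, because $\omega$ is fixed and $\Psi_j=1$ at active sensors. Set $\bar a=\infty$ if there is no active sensor. Let $\mathcal I(w)$ be the interval of values $a$ under which $w$ has positive likelihood.

Let $\phi$ be the probability density on $(0,\tau]$ proportional to $\min\{1,\delta/u\}^2u^{\alpha-1}$. Its normalizing constant is $\asymp\delta^\alpha$.

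If $|a|\le\eta$ and $g_a(w)>0$, then $\bar a-o\in[\eta,4\eta]$. Sensor $i_*$ thus contributes a factor $\lesssim((\bar a-a)/\eta)^{\alpha-1}$ to $dP_a/dP_o$, and the other sensors together contribute at most 3. Hence
$$g_a(w)P_a(dw)\lesssim\eta\,m^{-\alpha}\phi(\bar a-a)\,1\{a\in\mathcal I(w)\}\,P_o(dw).\tag{B8}$$
Also,
$$\int g_a\,dP_a\lesssim\delta^\alpha\,\mathbb E|W|\le q_tm^{-\alpha}.\tag{B9}$$

**Step 4: Replacing the outside by the reference.** The conditional value of $\Gamma_{Jj}$ is
$$\int_{-\eta}^{\eta}\frac{da}{6\eta}\int g_a(w)P_a(dw)\ \mathbb E\big[1_{\mathcal E_{Jj}}Q_{wV}(S_a)\mid\xi=a\big].\tag{B10}$$

Write $\mathrm{He}(wv,w'v')$ for the Hellinger distance between the laws of $\Pi$ under $Q_{wv}$ and $Q_{w'v'}$. By (B6),
$$\mathrm{He}(Q_{wv},Q_{wv'})=\mathrm{He}(wv,wv'),\qquad\mathrm{He}(wv,w'v')=\mathrm{He}(wv',w'v).$$
The second equality is the cut-and-paste identity of [14]. With two applications of the triangle inequality, it gives
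$$\mathrm{He}(wv,wv')\le2\mathrm{He}(wv',w'v')+\mathrm{He}(w'v',w'v).$$
Thus, by (A1),
$$Q_{wv}(S_a)\lesssim Q_{wv'}(S_a)+\mathrm{He}^2(wv',w'v')+\mathrm{He}^2(w'v',w'v).\tag{B11}$$

Insert (B11) into (B10). Average over $v'$ drawn from the law of $V$ given $\xi=o$, and over $w'$ drawn from the normalized measure $P_a\wedge P_o$. These draws are independent of everything else given $a$. By (B5), the law of $w'$ is at most a constant times each of $P_a$ and $P_o$.

For the second term of (B11), integrate (B8) over $a$. The contribution is $\lesssim r_tm^{-\alpha}\,\mathbb E\,\mathrm{He}^2(wv',w'v')$, where $w$ and $w'$ are now independent with law $P_o$. Compare both transcript laws with the law of $\Pi$ given $V=v'$. Since $\mathrm{He}^2\le\mathrm{KL}$ and $\Pr(\xi=o)=1/3$, the contribution is
$$\lesssim r_tm^{-\alpha}I(W;\Pi\mid V).$$

For the third term, integrate out $w$ using (B9). The laws of $(w',v)$ and $(w',v')$ are each at most a constant times the law of $(W,V)$. Comparing both transcript laws with the law of $\Pi$ given $W=w'$ shows that the contribution is
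$$\lesssim q_tm^{-\alpha}I(V;\Pi\mid W).$$

For the first term, put $\mathcal S=\{a\in[-\eta,\eta]:\tilde M\in S_a\}$, and let the subscript $o$ denote conditioning on $\xi=o$. By (B8), the contribution is
$$\lesssim r_tm^{-\alpha}\,\mathbb E_o\int_{\mathcal S\cap\mathcal I(W)}\phi(\bar a-a)\,da.\tag{B12}$$

**Step 5: The logarithmic cost of a report.** Change the law of $W$ from $P_o$ to $P_a$ and apply Cauchy–Schwarz with (B5) and (B7). For each $a$, this gives
$$\Pr\nolimits_o(a\in\mathcal S\cap\mathcal I(W))\lesssim m^{-3/16}.$$
The expected Lebesgue measure of $\mathcal S\cap\mathcal I(W)$ is therefore $\lesssim\eta m^{-3/16}$.

The interval $\mathcal I(W)$ contains $o<-\eta$, so $\mathcal S\cap\mathcal I(W)$ is an initial segment of $\mathcal S$. Define
$$\mathcal L=\big\{a\in\mathcal S:\ |\mathcal S\cap[-\eta,a]|\le\eta m^{-1/8}\big\}.$$
This set depends only on $\tilde M$ and has measure at most $\eta m^{-1/8}$. By Markov's inequality, it contains $\mathcal S\cap\mathcal I(W)$ except with probability $O(m^{-1/16})$. The expectation in (B12) is thus at most $\mathbb E_oF+O(m^{-1/16})$, where
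$$F=\int_{\mathcal L}\phi(\bar a-a)\,da\in[0,1].$$

Still under $\xi=o$, suppose that $W$ is redrawn independently of $M_J$ given $(X_J,V)$. The conditional density of $\bar a$ on $[-\eta,2\eta]$ is then $\lesssim|W|\eta^{\alpha-1}$. Under this redrawn law,
$$\mathbb EF\lesssim\eta^\alpha m^{-1/8}\,\mathbb E|W|\le m^{-1/8}.$$
Apply (A2) with $\theta=\frac1{16}\log m$ to obtain
$$\mathbb E_oF\lesssim\frac{I(W;M_J\mid X_J,V)}{\log m}+m^{-1/16}.$$

**Step 6: Summation.** Combining Steps 4 and 5 and averaging over $D_j$ gives
$$\Gamma_{Jj}\lesssim m^{-\alpha}\Big[r_t\Big(\frac{I_{1j}}{\log m}+I_{2j}+m^{-1/16}\Big)+q_tI_{3j}\Big],\tag{B13}$$
where
$$I_{1j}=I(W_j;M_J\mid X_J,V_j,D_j),\quad I_{2j}=I(W_j;\Pi_J\mid V_j,D_j),\quad I_{3j}=I(V_j;\Pi_J\mid W_j,D_j).$$

Under the conditioning in $I_{1j}$ or $I_{2j}$, the list $W_j$ is independent of $V_{<j}$. Under that in $I_{3j}$, the variable $V_j$ is independent of $W_{>j}$. Adding these independent variables to the conditioning cannot decrease the informations. The chain rule then yields
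$$\sum_jI_{1j}\le H(T_J)+H(\Pi_J),\qquad\sum_jI_{2j}\le H(\Pi_J),\qquad\sum_jI_{3j}\le H(\Pi_J).$$

There are $O(n/\ell_t)$ blocks of level $t$, so over that level $\sum_JH(T_J)\lesssim nR+n/\ell_t$. A given link is a level-$t$ boundary for a fraction $1/\ell_t$ of the offsets. For $C\ge1$, the average of $\sum_JH(\Pi_J)$ over offsets is therefore $\lesssim nC/\ell_t$. We may take this average because $\Sigma$ does not depend on the offset.

In part 1 we have $q_0\ge1/2$, so $r_t\lesssim(L+1)^2q_t$ at every level. Since $m^{-\alpha}q_t/\ell_t=\delta^\alpha/G$, the terms (B13) of level $t$ sum to
$$\lesssim(L+1)^2\,n\delta^\alpha\Big[\frac{R\eta^{-\alpha}}{\log m}+\frac CG+m^{-1/16}\Big].$$
Sum over the $L+1$ levels, and add (B3), (B4), and the first term of (B1). This proves (3).

In part 2, the term (B3) vanishes, $H(\Pi_J)=0$, and $G$ and $\eta$ are constants. The same summation gives $\Sigma\lesssim n\delta^\alpha[(R+1)/\log m+m^{-\kappa}]$. The last term is absorbed by the first. ∎

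### E. Proofs of Theorem 3.1 and Corollary 3.1

*Upper bounds.* For part 1, run the encoder with $G\asymp C/\lambda$, large enough that $\eta\le1$, and with $N=\lfloor\epsilon\lambda n\rfloor$. Since $b(1+\gamma)<1$, the hypothesis of Theorem 4.1 holds when $c$ is small. The link cost is $O(\epsilon nC)$. The cost to the FC is
$$O(\epsilon n\lambda^{1+\gamma}C^{-\gamma}\log n)=O(\epsilon nR).$$
A small constant $\epsilon$ meets both budgets, and Theorem 5.1 applies. For part 2, let the first $\lfloor\epsilon n\min\{1,R/\log n\}\rfloor$ sensors all report.

*Lower bounds.* Suppose that Theorem 6.1 gives $\Sigma\lesssim n\delta^\alpha\Theta$ when $K\asymp A(n\Theta)^{1/(1+\gamma)}$, with $A$ a large constant. Since $\delta^\alpha\asymp K^{-\gamma}$, we then have $\Sigma\le K/36$. By (2), the risk is $\gtrsim K^{-2\beta/d}\asymp(n\Theta)^{-s}$.

With $h=1/2$, we may always take $\Theta=1$, which settles the case $\lambda=1$. If $C=0$ and $R\ge1$, we may take $\Theta=\min\{1,R/\log n\}$, since then $\log m\asymp\log n$. This proves part 2.

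For part 1 with $\lambda<1$, take
$$\Theta=\lambda\log^3(2/\lambda),\qquad L=\lceil\log_2(1/\lambda)\rceil,\qquad 2C/\lambda\le G\lesssim C/\lambda .$$
Then $2^L\le G$ and $K/G\gtrsim n^{1/(1+\gamma)-b-2c}$. Thus, for small $c$, the ratio $m\asymp(K/G)^{\beta/d}$ is at least a positive power of $n$ that does not depend on $c$.

Decreasing $c$ further ensures $2^Lm^{-\kappa}\lesssim\lambda$ and $G\eta^{-\alpha}\asymp G^{1+\gamma}=o(n)$. By (1), $RG^\gamma/\log m\lesssim\lambda$. Every term in the bracket of (3) is now $\lesssim\lambda$, so $\Sigma\lesssim n\delta^\alpha\Theta$, as required.

*The corollary.* If the limit inferior is positive, apply part 1 when $C_n\ge1$ and part 2 when $C_n<1$. Otherwise, pass to a subsequence on which the ratio tends to zero. Raise $C_n$ to at least 1 and, if necessary, raise $R_n$ until $\lambda=n^{-c}$. These changes cannot increase the minimax risk, and $\lambda$ still tends to zero. Part 1 then gives $n^s\,\mathrm{MSE}_n^*\to\infty$ along the subsequence. ∎

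### F. Proof of Proposition 3.1

The dither and the index of sensor $i$ are almost surely determined by its dithered reconstruction. This reconstruction equals $Y_i$ plus an independent uniform variable [21]. The effective noise density $\tilde p$ is therefore the convolution of $p$ with a fixed uniform density.

At small distance $u$ from an edge of its support, $\tilde p\asymp u^\alpha$ and $|\tilde p'|\lesssim u^{\alpha-1}$. Elsewhere on its support it is Lipschitz and bounded below. Hence, for small $t>0$,
$$\mathrm{He}^2(\tilde p,\tilde p(\cdot-t))\lesssim t^{1+\alpha}+t^2\int_t^1u^{\alpha-2}du\lesssim t^2\log(1/t).$$
Use the family of Section VI with $h=1/2$, taking the reconstructions as the FC's data. Then $\Sigma\lesssim n\delta^2\log(1/\delta)$. Choosing $K$ to be a large constant times $(n\log n)^{d/(2\beta+d)}$ and applying (2) proves the claim. ∎
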